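# Frequentist Coverage Under Many Narrative Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giacomini, Kitagawa and Read (2021) prove that a robust Bayesian credible region for an impulse response is asymptotically valid when a structural vector autoregression is subject to a fixed number of narrative restrictions. This paper lets the number $K$ of restricted episodes grow at any rate, up to the sample size $T$. I show that: 1) their region keeps exact asymptotic coverage of the conditional identified set when $K/\sqrt T$ tends to zero or infinity, and also under a shock-rank restriction, without convexity or differentiability assumptions on that set; 2) when $K$ is of order $\sqrt T$, a nominal 68 per cent region can cover the true impulse response less than 52 per cent of the time; 3) a volume-weighted region is exact at every rate; and 4) single-prior credible intervals become exact, and the posterior consistency that those authors conjecture holds at rate $\max\{1/K,1/\sqrt T\}$.

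**JEL classification:** C11, C32

**Keywords:** Conditional identified set, frequentist coverage, multiple priors, Poisson hyperplane process

## 1 Introduction

Narrative restrictions (NR) discipline a structural vector autoregression (SVAR) by requiring its shocks to agree with the historical record (Antolín-Díaz and Rubio-Ramírez (2018)). Giacomini, Kitagawa and Read (2021) (GKR) adapt the robust Bayesian method of Giacomini and Kitagawa (2021) to these restrictions. Their main theorem states that the robust credible region covers the 'conditional identified set' with probability tending to its credibility level, and so covers the true impulse response at least that often.

That theorem requires the NR to involve a fixed number of observations. It also assumes that the conditional identified set is convex with differentiable bounds. The first requirement excludes long chronologies of shock signs. It also excludes the shock-rank restriction in GKR's own application, which involves every observation. GKR leave open whether single-prior credible intervals are valid, and they conjecture that the class of posteriors collapses to the truth as restrictions accumulate. They illustrate the conjecture in a bivariate model with known reduced-form parameters.

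To my knowledge, these questions have remained open. The revised paper (Giacomini, Kitagawa and Read (2023)) keeps the number of NR fixed. So does the coverage result in Giacomini, Kitagawa and Read (2022), who compare NR with the use of shock signs as a proxy; see Plagborg-Møller (2022) on the proxy approach. Meanwhile, the samplers of Arias, Rubio-Ramírez, Rudolf and Shin (2025) and Read and Zhu (2026) make tightly restricted models easier to estimate.

This paper makes three contributions. First, it extends GKR's theorem to every diverging number of episodes $K$ with $K/\sqrt T\to0$ or $K/\sqrt T\to\infty$, and to the shock-rank restriction. The conditions are verified for shock-sign and historical-decomposition restrictions.

Second, it shows that the gap between these ranges is real. With $K$ of order $\sqrt T$, the region with credibility $\alpha$ can cover the true impulse response with probability below $\alpha/(2-\alpha)$, even though the model and all the restrictions are correct.

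Third, it closes the gap. A region that weights each reduced-form draw by the volume of its conditional identified set is exact at every rate, so the researcher need not decide which regime applies. The same analysis proves GKR's conjecture, with a rate, and shows that single-prior intervals are asymptotically exact.

The proofs draw on several existing ideas. Hirano and Porter (2003) and Chernozhukov and Hong (2004) study Bayesian procedures in models with parameter-dependent support, and the latter obtain Poisson limits and valid posterior intervals. Poisson polytopes arise as limits of random cones in Kabluchko, Temesvari and Thäle (2021). The calibration of flat-prior posteriors in translation models goes back to Pitman (1939). Here the Poisson and Gaussian parts of the experiment bear on the same parameters at an arbitrary relative rate, and the object to be covered is a random set.

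**Outline.** Section 2 gives an example. Section 3 sets up the model and Section 4 defines the credible regions. Section 5 states the results and Section 6 concludes. Proofs are in the appendix.

**Generic notation:** $|\cdot|$ is the Euclidean norm and $e_i$ is the $i$th unit vector. $\Phi$ is the standard normal distribution function, and $\mathsf n$ is the standard normal density in any dimension. $\Rightarrow$ denotes weak convergence. $C$ is a finite constant that may change between lines.

## 2 Bivariate example

This section explains informally why $\sqrt T$ is the critical number of restrictions. Let $A_0y_t=\varepsilon_t$ with true value $A_0=I_2$, and suppose the signs of both shocks are known at $K$ dates. Consider a candidate $A_0$ with rows proportional to $(1,v_1)$ and $(v_2,1)$. It reproduces the signs when
$$1+v_1\varepsilon_{2t}/\varepsilon_{1t}\ge0\quad\text{and}\quad 1+v_2\varepsilon_{1t}/\varepsilon_{2t}\ge0$$
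at each of these dates. Thus $(v_1,v_2)$ lies in a random rectangle with sides of order $1/K$.

To first order, the covariance of the two variables is $-(v_1+v_2)$. Fixing the reduced-form parameters therefore selects a chord of the rectangle, and this chord is the conditional identified set. The reduced-form likelihood locates the chord to within $1/\sqrt T$.

If $K\ll\sqrt T$, the chord barely moves across posterior draws, and its endpoints move linearly. If $K\gg\sqrt T$, the whole rectangle is negligible next to the uncertainty about the variances. If $K$ is of order $\sqrt T$, the chord sweeps past corners of the rectangle and sometimes vanishes. The bounds then have kinks at the scale of the sampling error. Moreover, the truth is more likely to lie on a long chord than on a short one, whereas GKR's algorithm records only whether the chord is empty.

## 3 General framework

### 3.1 SVAR($p$)

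Let the $n$-vector $y_t$, $n\ge2$, follow
$$y_t=Bx_t+u_t,\qquad x_t=(y_{t-1}',\dots,y_{t-p}')',\qquad u_t=A_0^{-1}\varepsilon_t,\qquad \varepsilon_t\overset{iid}{\sim}N(0,I_n),$$
where $p=0$ is allowed. The reduced-form parameter is $\phi=(B,\Sigma)$, where $\Sigma=\mathrm{Var}(u_t)$ has Cholesky factor $\Sigma_{tr}$.

Suppose the restrictions and the object of interest involve the first $r\le n$ shocks. These equal $Q'\Sigma_{tr}^{-1}(y_t-Bx_t)$ for an $n\times r$ matrix $Q$ with orthonormal columns. Such matrices form a compact manifold of some dimension $m$, with uniform probability measure $\mu$. Write $\theta=(\phi,Q)$, with true value $\theta_0=(\phi_0,Q_0)$.

The object of interest is an impulse response $\eta(\theta)=e_i'C_h\Sigma_{tr}q_1$, where $C_h$ is the $h$th moving-average matrix and $q_j$ is the $j$th column of $Q$. Put $\eta_0=\eta(\theta_0)$. Traditional sign restrictions and normalizations are collected in $S(\theta)\ge0$.

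### 3.2 Narrative restrictions

I consider two designs.

**Episodic NR.** There are $K=K_T$ non-overlapping episodes of fixed length $H$. Their starting dates form an arbitrary nonrandom set $\mathcal K_T$. Let $z_t=(x_t',y_t',\dots,y_{t+H-1}')'$, and let $\varepsilon^H_t(\theta)$ stack the shocks that $\theta$ implies during the episode. Define
$$g_j(\theta,z_t)=k_j(\theta)'\varepsilon_t^H(\theta)-\tau_j(\theta),\qquad j=1,\dots,J,$$
which are affine in $z_t$. A *report* $D(\theta,z_t)$ is a given function of the indicators $1\{g_j(\theta,z_t)\ge0\}$. The econometrician learns the true reports and imposes
$$D(\theta,z_t)=D(\theta_0,z_t)\quad\text{for all }t\in\mathcal K_T.$$

A report may give the sign of a shock or say whether it exceeded a threshold. It may also say whether a shock was the most important, or the overwhelming, contributor to a forecast error. Whichever outcome occurs is imposed, as in the experiment behind GKR's unconditional likelihood. In this design, set $a_T=K_T$.

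**Shock-rank restriction.** Here $r=1$. The econometrician learns the date at which $\varepsilon_{1t}$ was largest in the sample and requires $\varepsilon_{1t}(\theta)$ to peak at that date. In this design, set $\bar\varepsilon_T=\Phi^{-1}(1-1/T)$ and $a_T=T\mathsf n(\bar\varepsilon_T)\sim\sqrt{2\log T}$.

In either design, let $\mathcal Q_T(\phi)$ be the set of $Q$ satisfying the NR and $S(\phi,Q)\ge0$. The conditional identified set is
$$CIS_T(\phi)=\{\eta(\phi,Q):Q\in\mathcal Q_T(\phi)\},$$
with infimum $l(\phi)$ and supremum $u(\phi)$. By construction, $\eta_0\in CIS_T(\phi_0)$.

## 4 Posterior inference under NR

### 4.1 Robust Bayesian inference

Let $\pi_{\phi|Y^T}$ be the reduced-form posterior that ignores the restrictions. Define
$$\omega^0(\phi)=1\{\mathcal Q_T(\phi)\neq\emptyset\},\qquad \omega^1(\phi)=\mu(\mathcal Q_T(\phi)),\qquad d\pi^k\propto\omega^k\,d\pi_{\phi|Y^T}\quad(k=0,1).$$
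Each $\pi^k$ generates a class of posteriors when it is combined with all conditional distributions supported on $\mathcal Q_T(\phi)$. The smallest probability that this class assigns to an interval is the $\pi^k$-probability that the interval contains $CIS_T(\phi)$.

GKR's Algorithm 1 discards draws with an empty set, so it uses $\pi^0$. Their region $\widehat C^*_\alpha$ is a shortest closed interval with $\pi^0(CIS_T(\phi)\subset\widehat C^*_\alpha)\ge\alpha$.

**Definition 4.1.** Let $m_l$ and $m_u$ be medians of $l(\phi)$ and $u(\phi)$ under $\pi^1$. Let $c_\alpha$ be the $\alpha$-quantile of $\max\{m_l-l(\phi),u(\phi)-m_u\}$ under $\pi^1$. The **volume-weighted robust credible region** is
$$\widehat C^w_\alpha=[m_l-c_\alpha,\ m_u+c_\alpha].$$

Expanding an estimate of a set until it has the desired credibility follows Kline and Tamer (2016). I use this rule because I have not shown that the shortest interval is unique in the limit when $K$ is of order $\sqrt T$.

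### 4.2 Numerical implementation

No volumes need to be computed. Draw $\phi$ from $\pi_{\phi|Y^T}$, draw a single $Q$ from $\mu$, and keep $\phi$ only if the pair satisfies the restrictions. The retained draws follow $\pi^1$, and the bounds at each draw can be computed as in GKR.

Thus $\pi^1$ is the marginal posterior under an unconditionally uniform prior for $Q$, while $\pi^0$ corresponds to the conditionally uniform scheme (see Uhlig (2017)). The next section gives a frequentist reason to prefer $\pi^1$ under NR.

## 5 Frequentist coverage under many NR

**Assumption 5.1** (Sampling and prior). The VAR is stable at $\phi_0$ and the data are stationary. The likelihood conditions on the initial values. The prior density of $\phi$ is continuous and positive at $\phi_0$, and is either integrable or bounded by a multiple of $(\det\Sigma)^{-(n+1)/2}$. The function $S$ is continuous, and every coordinate of $S(\theta_0)$ is positive.

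For episodic NR, let $\psi(\theta)$ collect the coefficient vectors of the affine functions $g_j(\theta,\cdot)$, each scaled to unit length. Let $\mathcal H_j=\{z:g_j(\theta_0,z)=0\}$. Let $F_j$ be the set of points of $\mathcal H_j$ that lie on no other such hyperplane and at which crossing $\mathcal H_j$ changes the report. For the shock-rank restriction, let $\psi(\theta)$ be the unit-length coefficient vector of $\varepsilon_{1t}(\theta)$.

**Assumption 5.2** (Identification; episodic NR only).

(i) The $k_j$ and $\tau_j$ are smooth near $\theta_0$, with $k_j(\theta_0)\ne0$. The $\mathcal H_j$ are distinct and the $F_j$ are nonempty.

(ii) The derivative of $\psi$ has constant rank near $\theta_0$, and $\partial\psi/\partial Q$ is injective at $\theta_0$.

(iii) For each $Q\neq Q_0$ with $S(\phi_0,Q)\ge0$, there is a $z$ such that $D$ takes different values at $(\phi_0,Q,z)$ and $(\theta_0,z)$ and is locally constant at both points.

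When ties have probability zero, part (iii) is the point-identification condition of GKR's Proposition 4.1. Part (ii) is its local counterpart.

**Assumption 5.3** (Nondegeneracy). At $\theta_0$, the gradient of $\eta$ is not a linear combination of the gradients of the coordinates of $\psi$.

This says that the hyperplanes alone do not determine $\eta$ to first order. Proposition A.1 verifies Assumption 5.2 for shock-sign restrictions and for one-period historical-decomposition restrictions. In these cases, and under the shock-rank restriction, Assumption 5.3 holds whenever $\eta_0\ne0$.

**Theorem 5.4.** *Let $\alpha\in(0,1)$ and let Assumptions 5.1–5.3 hold. Impose either episodic NR with $K_T\to\infty$ at any rate, or the shock-rank restriction.*

*(i) The volume-weighted region satisfies*
$$\liminf_{T\to\infty}P(\eta_0\in\widehat C^w_\alpha)\ \ge\ \lim_{T\to\infty}P\big(CIS_T(\phi_0)\subset\widehat C^w_\alpha\big)=\alpha. \tag{1}$$

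*(ii) If $a_T/\sqrt T\to0$ or $a_T/\sqrt T\to\infty$, then (1) also holds for $\widehat C^*_\alpha$. This includes the shock-rank restriction. For episodic NR with $K_T=o(\sqrt T)$, the probability that either region covers $CIS_T(\phi_0)$, conditional on $(z_t)_{t\in\mathcal K_T}$, converges to $\alpha$ in probability.*

*(iii) Let $R_T=\max\{1/a_T,1/\sqrt T\}$. The endpoints of both regions are $\eta_0+O_p(R_T)$. For $k=0,1$ and any $M_T\to\infty$,*
$$\pi^k\big(CIS_T(\phi)\subset[\eta_0-M_TR_T,\ \eta_0+M_TR_T]\big)\overset{p}{\to}1.$$

*Proof.* See Appendix A.

Part (iii) proves GKR's conjecture for these designs. It also shows that $\sqrt T$ shock signs are enough to estimate the impulse response at the parametric rate.

The weighted region remains valid with a fixed set of dates. If $l$ and $u$ are differentiable at $\phi_0$ with nonzero gradients, as GKR assume, and $\omega^1$ is continuous and positive there, then the last two paragraphs of Case 2 in the proof give (1).

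The next theorem shows that the rate condition in part (ii) cannot be dropped.

**Theorem 5.5.** *For each $\alpha\in(0,1)$, there is an SVAR(0) with shock-sign restrictions that satisfies Assumptions 5.1–5.3, has $K_T/\sqrt T\to\kappa\in(0,\infty)$, and for which*
$$\limsup_{T\to\infty}P(\eta_0\in\widehat C^*_\alpha)<\frac{\alpha}{2-\alpha}.$$

*Proof.* See Appendix A.

The bound is about $0.515$ for $\alpha=0.68$ and $0.818$ for $\alpha=0.90$. The example has a large but fixed number of variables. The failure is due to the weights: in the limit experiment, every translation-equivariant interval with $\pi^1$-content $\alpha$ has coverage $\alpha$.

The last result concerns standard Bayesian inference under the unconditional likelihood.

**Proposition 5.6.** *In the setting of Theorem 5.4, suppose $\partial\eta/\partial Q\ne0$ at $\theta_0$. Let the conditional prior of $Q$ given $\phi$ be supported on $\{S\ge0\}$, with a bounded $\mu$-density that is continuous and positive at $\theta_0$. Then the equal-tailed posterior interval with credibility $\alpha$ covers $\eta_0$ with probability tending to $\alpha$.*

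*Proof.* See Appendix A.

This contrasts with traditional set-identified models (Moon and Schorfheide (2012)). It holds however slowly $K_T$ diverges, although the posterior need not be asymptotically normal.

## 6 Conclusion

Robust Bayesian inference under NR remains valid far beyond a fixed number of restrictions. The exception arises when the restrictions and the Gaussian likelihood are comparably informative about the reduced-form parameters, and volume weighting removes it.

The results are pointwise in $\theta_0$. They assume Gaussian shocks, traditional restrictions that are slack at the truth, and episodes chosen independently of the data. Binding traditional restrictions and selective reporting of episodes remain open.

## Appendix A: Omitted proofs

**Local coordinates.** Assumption 5.2(ii) also holds under the shock-rank restriction, by the proof of Proposition A.1(a). By the constant rank theorem, near $\theta_0$ the map $\psi$ is an immersion composed with a submersion $v(\theta)\in\mathbb R^d$, where $v(\theta_0)=0$.

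After a linear change, write $v=(\beta,\gamma)$ with $\gamma\in\mathbb R^m$, where $\partial\beta/\partial Q=0$ and $\partial\gamma/\partial Q$ is invertible at $\theta_0$. The block $\beta$ may be empty. Then $(\phi,\gamma)$ is a chart for $\theta$, and $b(\phi)=\beta(\phi,0)$ is a submersion. Complete $b$ to a chart $(\xi,b)$ for $\phi$ centered at $\phi_0$. A linear change of $\beta$ and a suitable choice of $\xi$ make the Fisher information at $\phi_0$ the identity. Taylor expansion gives
$$\beta=b+O\big(|\gamma|\,|(\xi,b,\gamma)|\big),\qquad \eta-\eta_0=\lambda'\xi+c_b'b+c_\gamma'\gamma+O\big(|(\xi,b,\gamma)|^2\big). \tag{A.1}$$
Assumption 5.3 says that $\lambda\ne0$. Take the chart small enough that $S>0$ on it.

Let $Z_T$ be $T^{-1/2}$ times the score for $(\xi,b)$ at $\phi_0$. Let $p_T$ be the density of $h=\sqrt T(\xi,b)$ under $\pi_{\phi|Y^T}$.

**Lemma A.1.** *For each small $\delta>0$ there is a $c>0$ such that*
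$$\sup_{|h|\le\delta\sqrt T}e^{c|h|^2}\,|p_T(h)-\mathsf n(h-Z_T)|\overset p\to0,$$
*and the posterior mass outside $\{|(\xi,b)|\le\delta\}$ is at most $e^{-cT}$ with probability tending to one.*

*Proof.* The average log likelihood is a smooth function of $\phi$ and the sample second moments, which converge. Hence the log likelihood ratio is $Z_T'h-|h|^2/2+o_p(1)$ uniformly on compact sets. With probability tending to one, it is at most $Z_T'h-|h|^2/4$ for all $|h|\le\delta\sqrt T$.

Outside this ball, the average log likelihood is below its value at $\phi_0$ by a positive constant, again with probability tending to one. A sufficiently large fixed power of the $T$th root of the likelihood has a bounded prior integral, since it is a normal-inverse-Wishart kernel. Normalizing gives both claims. ∎

**Lemma A.2.** *Fix a sufficiently small $\delta>0$. Every subsequence has a further subsequence along which the samples can be placed on one probability space so that, almost surely:*

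*(a) $Z_T\to Z$, and the conclusions of Lemma A.1 hold along the sequence.*

*(b) For large $T$, a point $\theta$ with $|(\xi,b)|\le\delta$ satisfies all the restrictions if and only if it lies in the chart and $a_Tv(\theta)$ belongs to*
$$V_T=\{v:|v|\le M,\ f_{Ti}(v)\ge0\text{ for }i\in I\}.$$
*Here $M<\infty$ and the finite set $I$ are random, and some inequalities may be strict. Each $f_{Ti}$ converges in $C^1$ on the ball to $f_i(v)=s_i+w_i'v$, with $s_i>0$.*

*(c) The polytope $V=\{v:f_i(v)\ge0,\ i\in I\}$ lies in $\{|v|<M\}$. Write $V(b)=\{\gamma:(b,\gamma)\in V\}$ and $w_i=(w_{ib},w_{i\gamma})$. At each point of $V(0)$, the $w_{i\gamma}$ of the binding constraints are linearly independent.*

*Moreover, $Z\sim N(0,I)$ is independent of $V$. For every $v$ and every measurable $F\ge0$,*
$$E[1\{v\in V\}F(V-v)]=E[1\{-v\in V\}F(V)]. \tag{A.2}$$

*Proof.* Steps 1–4 treat episodic NR. Write $g_j(v,z)$ for $g_j$ with its coefficient vector scaled to unit length, and $\dot g_j(z)$ for its gradient in $v$ at zero.

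*Step 1: Poisson limit.* Let $\nu_j$ be the law of $z_t$ given $g_j(0,z_t)=0$, multiplied by the density of $g_j(0,z_t)$ at zero. It has Gaussian tails and support $\mathcal H_j$. Let $\Xi_T$ be the point process with atoms $(j,Kg_j(0,z_t),z_t)$ for $t\in\mathcal K_T$ and $j\le J$. I claim that $(Z_T,\Xi_T)\Rightarrow(Z,\Xi)$, where $\Xi$ is independent of $Z$ and is Poisson with intensity $\Lambda$ equal to $ds\,\nu_j(dz)$ on the $j$th sheet.

Divide the sample into blocks, namely the episodes and the remaining single dates. Let $E_k$ and $P_k$ condition on the data before block $k$. Fix a vector $u$ and a continuous, compactly supported function $f$. Let $\zeta_k$ and $\chi_k$ be the contributions of block $k$ to $u'Z_T$ and $\int f\,d\Xi_T$.

The $\zeta_k$ are martingale differences with fourth moments $O(T^{-2})$, and $\sum_kE_k\zeta_k^2\overset p\to|u|^2$. Thus $\sum_kE_k(e^{i\zeta_k}-1)\overset p\to-|u|^2/2$.

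In an episode, each $g_j(0,z_t)$ is a nondegenerate normal variable independent of the past, so $P_k(\chi_k\neq0)\le C/K$. Two distinct hyperplanes both contribute with probability $o(1/K)$. Hence $KE_k(e^{i\chi_k}-1)$ is a function of $x_t$ that converges boundedly and pointwise to a function with mean $\int(e^{if}-1)d\Lambda$. The autocovariances of a bounded function of $x_t$ vanish at long lags, so its average over any $K\to\infty$ dates converges in $L^2$. Therefore $\sum_kE_k(e^{i\chi_k}-1)\overset p\to\int(e^{if}-1)d\Lambda$.

The cross terms are negligible, because for every $\epsilon>0$,
$$\sum_kE|(e^{i\zeta_k}-1)(e^{i\chi_k}-1)|\le2\epsilon\sum_kP(\chi_k\ne0)+2\epsilon^{-2}\sum_kE|\zeta_k|^3\le C\epsilon+o(1).$$
The same moment and probability bounds give $\sum_k|E_ke^{i(\zeta_k+\chi_k)}-1|^2\overset p\to0$. Consequently,
$$\prod_kE_ke^{i(\zeta_k+\chi_k)}\overset p\to\exp\Big\{-|u|^2/2+\int(e^{if}-1)d\Lambda\Big\}.$$
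If the product of the conditional characteristic functions of an adapted array converges in probability to a nonzero constant, then the characteristic function of the sum has the same limit (Jakubowski (1986)). This proves the claim.

*Step 2: Localization.* Fix a unit vector $u\in\mathbb R^d$. Since $\psi$ is an immersion in $v$, some $u'\dot g_j$ has a nonzero coefficient vector. That vector is orthogonal to the coefficient vector of $g_j(0,\cdot)$, so $u'\dot g_j$ does not vanish identically on $\mathcal H_j$. As $F_j$ is relatively open, $u'\dot g_j(z^*)\neq0$ for some $z^*\in F_j$. Suppose the value is positive; the other case is symmetric.

There are then a ball $\mathcal B$ around $z^*$ and a $c>0$ such that
$$g_j(v,z)\ge g_j(0,z)+c|v|$$
for $z\in\mathcal B$, small $|v|$ and $v/|v|$ near $u$, while the other functions keep the signs they have at $z^*$. One episode with $z_t\in\mathcal B$ and $-cM<Kg_j(0,z_t)<0$ excludes all such $v$ with $|v|\ge M/K$. By Step 1, the probability that there is no such episode tends to $e^{-cM\nu_j(\mathcal B)}$. A finite cover of the unit sphere shows that, in a small enough chart, the supremum of $K|v(\theta)|$ over points satisfying the NR is tight.

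Next, take any $(\phi_0,Q)$ outside the chart. By continuity of $S$ and Assumption 5.2(iii), it has a neighborhood that either violates $S\ge0$ or is excluded once some $z_t$ falls in a certain nonempty open set. The latter event has probability tending to one, by the law of large numbers used in Step 1. By compactness there is a $\delta>0$ such that, with probability tending to one, all admissible points with $|(\xi,b)|\le\delta$ lie in the chart.

*Step 3: Finitely many constraints.* Choose $C_0$ strictly larger than the supremum of $|\partial_vg_j(v,z)|/(1+|z|)$ over the chart. Call an atom $(j,s,z)$ *$M$-relevant* if $|s|\le C_0M(1+|z|)$. For any other atom, $g_j(v/K,z)$ does not change sign on $|v|\le M$. Regressing $z_t$ on $g_j(0,z_t)$ shows that, for large $A$ and $K$, the expected number of $M$-relevant atoms with $|z|>A$ is at most
$$CM\sum_j\int(1+|z|)1\{|z|>A/2\}\,\nu_j(dz).$$
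This vanishes as $A\to\infty$, so the largest norm of an $M$-relevant atom is tight for each integer $M$.

Along a subsequence, $(Z_T,\Xi_T)$ converges jointly with these countably many tight variables, the supremum in Step 2, the error in Lemma A.1 and the indicators of the high-probability events above. By Skorokhod's theorem, take the convergence to be almost sure, and draw the samples from their conditional laws.

For each $M$, the relevant atoms now stay in a compact set, in which the atoms of $\Xi_T$ converge one by one to the finitely many atoms of $\Xi$. Each limiting atom lies on exactly one hyperplane. If $z\notin F_j$, it eventually imposes no constraint on the ball. If $z\in F_j$, it imposes the constraint
$$\mathrm{sgn}(s)Kg_j(v/K,z_t)\ge0,$$
possibly strictly. The left side converges in $C^1$ to $\mathrm{sgn}(s)(s+\dot g_j(z)'v)$.

So $V$ is the cell containing the origin in the arrangement of these limiting hyperplanes. Each interior point of $V$ eventually satisfies the scaled NR, so $V$ is bounded by Step 2. Taking $M$ large gives (a), (b) and the first claim in (c).

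*Step 4: General position and stationarity.* If constraints with linearly dependent $w_{i\gamma}$ bind at a common point of $V(0)$, their offsets satisfy a nontrivial linear equation determined by their marks. This has probability zero, because the intensity is absolutely continuous in $s$.

The map $(s,z)\mapsto(s+\dot g_j(z)'v,z)$ preserves $\Lambda$, so the tessellation is stationary. The event $v\in V$ says that $0$ and $v$ share a cell. Translating the tessellation by $-v$ gives (A.2).

*Step 5: The shock-rank restriction.* Write $\varepsilon_{1t}(\theta)=k_0\varepsilon_{1t}+k'o_t$, where $o_t=(x_t',\varepsilon_{2t},\dots,\varepsilon_{nt})'$ and $(k_0,k)\neq0$. After a nonsingular linear change of $o_t$, the coordinate $v$ can be taken to be $k/k_0$. Here $o_t\sim N(0,\Gamma)$ with $\Gamma$ nonsingular, and $\varepsilon_{1t}$ is independent of $o_t$ and the past.

Put $s_{Tt}=a_T(\varepsilon_{1t}-\bar\varepsilon_T)$. Then $TP(s_{Tt}>s)$ converges to $e^{-s}$, and it is bounded by $e^{-s}$ because the normal tail is log-concave. Step 1 applies with single dates as blocks. It shows that the atoms $(s_{Tt},o_t)$ converge to a Poisson process with intensity $e^{-s}ds\otimes N(0,\Gamma)$, independent of $Z$.

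If $t^*$ is the reported date, the scaled restriction is
$$s_{Tt^*}+o_{t^*}'v\ge s_{Tt}+o_t'v\quad\text{for all }t.$$
The pair $(s_{Tt^*},o_{t^*})$ is tight. The expected number of dates with $s_{Tt}+M|o_t|>-A'$ and $|o_t|>A$ is at most $e^{A'}E[e^{M|o_t|}1\{|o_t|>A\}]$. So the reduction to finitely many constraints in Step 3 applies on each ball.

The limiting cell is bounded, because the mark of the top atom is interior to the convex hull of the other marks. By convexity, the scaled feasible sets are eventually uniformly bounded. The feasible vectors $(k_0,k)$ form a convex cone that contains $(1,0)$, excludes $(-1,0)$ and has a bounded section at $k_0=1$. Its nonzero elements therefore have $k_0>0$. Since $q_1$ is a continuous function of $(\phi,\psi)$, all admissible points with $|(\xi,b)|\le\delta$ eventually lie in the chart.

General position follows as in Step 4. Finally, the map
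$$(s,o)\mapsto(s+o'v-v'\Gamma v/2,\ o-\Gamma v)$$
preserves the intensity and translates by $-v$ the tessellation defined by the maximizing atom. This gives (A.2). ∎

Both interval rules apply to any law $G$ of a pair $(L,U)$. The *shortest* rule returns $[-x,y]$, where $(x,y)$ minimizes $x+y$ subject to $F_G(x,y)=G(-L\le x,U\le y)\ge\alpha$. The *median* rule is that of Definition 4.1. Both commute with a common rescaling and with separate translations of $L$ and $U$.

**Lemma A.3.** *Let $G_T\Rightarrow G$, where $G$ has continuous marginals and connected support. The endpoints of the median rule converge to those for $G$, at which $F_G=\alpha$. The same holds for the shortest rule if its solution for $G$ is unique. The solution is unique when $G$ is normal with positive marginal variances.*

*Proof.* The variables $L$, $U$ and $\max\{-L-x,U-y\}$ have continuous distributions with connected supports. Their quantiles are therefore unique, which proves the claim for the median rule.

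At a minimizer $(x,y)$, continuity gives $F_G(x,y)=\alpha$. Connectedness gives $F_G(x+\epsilon,y+\epsilon)>\alpha$ for all $\epsilon>0$. Since $F_{G_T}\to F_G$ uniformly, minimizers for $G_T$ satisfy $\limsup(x_T+y_T)\le x+y$. They are bounded below by tightness, and their limit points are feasible. So they converge if the minimizer is unique.

For normal $G$, the function $F_G$ is log-concave. Two minimizers would give a segment on a line $x+y=\text{constant}$ along which $F_G=\alpha$. If $-L$ and $U$ have correlation one, the feasible set is a quadrant and this is impossible. Otherwise $F_G$ is real-analytic where it is positive. It would then equal $\alpha$ along the whole line, although it tends to zero there. ∎

For $\kappa\in(0,\infty]$ and $x=(\xi,b,\gamma)$, let $\Delta x=(\xi,b/\kappa)$. Put $\mathcal V=\mathbb R^{\dim\xi}\times V$ and define
$$\Pi(dx)=\frac{\mathsf n(Z-\Delta x)1\{x\in\mathcal V\}\,dx}{N(Z,\mathcal V)},$$
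where $N(Z,\mathcal V)\in(0,\infty)$ is the normalizing constant.

**Lemma A.4.** *If $X$ is drawn from $\Pi$ given $(Z,\mathcal V)$, then $(Z-\Delta X,\mathcal V-X)$ has the same law as $(Z,\mathcal V)$.*

*Proof.* Note that $N(z-\Delta x,\mathcal V-x)=N(z,\mathcal V)$. For $F\ge0$, use independence, substitute $z'=z-\Delta x$ and apply (A.2):
$$
\begin{aligned}
EF(Z-\Delta X,\mathcal V-X)&=\iint\mathsf n(z)\,\mathsf n(z-\Delta x)\,E\Big[1\{x\in\mathcal V\}\frac{F}{N}(z-\Delta x,\mathcal V-x)\Big]dz\,dx\\
&=\iint\mathsf n(z'+\Delta x)\,\mathsf n(z')\,E\Big[1\{-x\in\mathcal V\}\frac FN(z',\mathcal V)\Big]dz'dx.
\end{aligned}
$$
Integrating over $x$ produces $N(z',\mathcal V)$, which leaves $EF(Z,\mathcal V)$. ∎

**Proof of Theorem 5.4.** It suffices to work along subsequences on which Lemma A.2 applies and $\rho_T=a_T/\sqrt T\to\kappa\in[0,\infty]$. The inequality in (1) follows from $\eta_0\in CIS_T(\phi_0)$.

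Let $B_V$ be the projection of $V$ on its $\beta$ coordinates. Suppose that $\phi\to\phi_0$ with $a_Tb\to\tilde b$, and describe $\mathcal Q_T(\phi)$ in the coordinate $\tilde\gamma=a_T\gamma$. By (A.1), its constraint functions converge uniformly to $f_i(\tilde b,\tilde\gamma)$. If $\tilde b\notin B_V$, the set is eventually empty. If $\tilde b$ is interior to $B_V$, strictly feasible points are dense in $V(\tilde b)$, so
$$\mathcal Q_T(\phi)\to V(\tilde b)\quad\text{in Hausdorff distance and in Lebesgue measure.}\tag{A.3}$$
The boundary of $B_V$ is null, and zero is an interior point.

In the chart, $\mu$ has a continuous positive density. So, for a constant $c_\mu>0$ and $\tilde b$ off that boundary,
$$\omega^0\to1\{\tilde b\in B_V\},\qquad a_T^m\omega^1\to c_\mu\,\mathrm{vol}\,V(\tilde b).\tag{A.4}$$
On $\{|(\xi,b)|\le\delta\}$, both left sides are bounded, and both vanish when $a_T|b|>CM$.

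*Case 1: $\kappa>0$.* Use the variables $(\tilde\xi,\tilde b)=(\sqrt T\xi,a_Tb)$. Lemma A.1, (A.4) and dominated convergence show that $\pi^1$ converges in total variation to the $(\xi,b)$-marginal of $\Pi$. Likewise, $\pi^0$ converges to the law with density proportional to
$$\mathsf n\big(Z-(\tilde\xi,\tilde b/\kappa)\big)1\{\tilde b\in B_V\}.\tag{A.5}$$
The normalizing constants are bounded below by a power of $1/T$, so the exponentially small mass outside the $\delta$-ball is negligible.

By (A.1) and (A.3), $\sqrt T(l-\eta_0)$ converges to
$$L(\tilde\xi,\tilde b)=\lambda'\tilde\xi+\kappa^{-1}\min_{\gamma\in V(\tilde b)}(c_b'\tilde b+c_\gamma'\gamma).\tag{A.6}$$
Similarly, $\sqrt T(u-\eta_0)$ converges to $U$, defined with the maximum. The bounds at $\phi_0$ converge to $L(0)$ and $U(0)$.

The functions $L$ and $U$ are continuous for $\tilde b$ in the interior of $B_V$. In the limit, $\lambda'\tilde\xi$ is a nondegenerate normal variable independent of $\tilde b$. Lemma A.3 therefore applies, and $\sqrt T(\widehat C^w_\alpha-\eta_0)$ converges to the interval $[C_-,C_+]$ given by the median rule under $\Pi$.

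Replace $(Z,\mathcal V)$ by $(Z-\Delta x,\mathcal V-x)$. This translates $\Pi$ by $-x$. It subtracts $\lambda'\xi+\kappa^{-1}(c_b'b+c_\gamma'\gamma)$ from $C_\pm$, and it turns $L(0)$ and $U(0)$ into $L(x)$ and $U(x)$ less the same amount. Lemma A.4 gives
$$\big(L(0)-C_-,\ C_+-U(0)\big)\overset d=\big(L(X)-C_-,\ C_+-U(X)\big).$$
Given $(Z,\mathcal V)$, the coordinates on the right are both nonnegative with probability $\alpha$, and each is zero with probability zero. This proves (1).

If $\kappa=\infty$, then $L=U=\lambda'\tilde\xi$ has the same normal law under both weights. The two rules give the same limiting interval, so (1) also holds for $\widehat C^*_\alpha$.

*Case 2: $\kappa=0$.* Regard $l$ and $u$ as functions of $h=\sqrt T(\xi,b)$. I first show that they are asymptotically linear, by a perturbation argument of the kind in Shapiro (1991).

Consider the linear program $\min\{c_\gamma'\gamma:\gamma\in V(0)\}$. By duality, there are multipliers $y_i\ge0$ with $c_\gamma=\sum_iy_iw_{i\gamma}$ that vanish on any constraint that is slack at some solution. They are unique by Lemma A.2(c). Put
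$$\dot l=\Big(\lambda,\ c_b-\sum_iy_iw_{ib}\Big)\neq0.$$

Fix $h_1$ and $h_2$, and write $h_2-h_1=(h_\xi,h_b)$. Choose $\tilde\gamma_T$ feasible at $h_1$, with $a_T\eta$ within $o(\rho_T)$ of its infimum. By (A.3), each subsequence has a further one along which $\tilde\gamma_T$ converges to a solution $\gamma^*$ of the linear program. Given $\epsilon>0$, Lemma A.2(c) provides a vector $\dot\gamma$ with
$$w_{ib}'h_b+w_{i\gamma}'\dot\gamma=\epsilon\quad\text{for every constraint that binds at }\gamma^*.$$

As functions of $a_T(\xi,b,\gamma)$, the constraints and $a_T(\eta-\eta_0)$ converge in $C^1$ on bounded sets to their affine limits. Moving from $(h_1,\tilde\gamma_T)$ to $(h_2,\tilde\gamma_T+\rho_T\dot\gamma)$ therefore raises each of these constraints by $\rho_T(\epsilon+o(1))$ and leaves the others slack. The new point is eventually feasible, so
$$\limsup\sqrt T\,(l(h_2)-l(h_1))\le\lambda'h_\xi+c_b'h_b+c_\gamma'\dot\gamma=\dot l'(h_2-h_1)+\epsilon\sum_iy_i.$$
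Let $\epsilon\downarrow0$, and exchange $h_1$ and $h_2$. This gives $\sqrt T(l(h)-l(0))\to\dot l'h$ for every $h$. In the same way, $\sqrt T(u(h)-u(0))\to\dot u'h$ with $\dot u\ne0$. The pair $(\dot l,\dot u)$ is a function of the limiting point process, so it is independent of $Z$.

For each fixed $h$, the weights in (A.4) converge to positive limits that do not depend on $h$. Both posteriors of $h$ therefore converge to $N(Z,I)$ in total variation. Center the endpoints of either region at $l(\phi_0)$ and $u(\phi_0)$ and multiply by $\sqrt T$. By Lemma A.3, they converge to $\dot l'Z-x$ and $\dot u'Z+y$. Here $(x,y)$ depends only on $(\dot l,\dot u)$, and a standard normal vector $W$ satisfies $P(-\dot l'W\le x,\ \dot u'W\le y)=\alpha$. The limiting coverage event is this event with $W=-Z$, and its boundary is null. This proves (1) for both regions.

For conditional coverage, let $e$ stack the shocks and the standardized initial values. Each coordinate of $\sqrt TZ_T$ is a centered quadratic form in $e$ whose matrix has bounded operator norm, by stability. The variables $(z_t)_{t\in\mathcal K_T}$ are equivalent to $\mathsf Pe$, for an orthogonal projection $\mathsf P$ of rank $O(K)$. Replace $\mathsf Pe$ by an independent copy. This changes $Z_T$ by $O(\sqrt{K/T})$ in $L^2$ and makes it independent of $(z_t)_{t\in\mathcal K_T}$. So, for any events $A_T$ determined by these variables, the indicator of $A_T$ can be included in Step 3, and its limit and $\Xi$ are jointly independent of $Z$. It follows that $P(\text{coverage and }A_T)-\alpha P(A_T)\to0$. Taking $A_T$ to be the event that conditional coverage exceeds $\alpha$, and then its complement, gives convergence in $L^1$.

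*Rates.* In Case 1, the posterior laws of $\sqrt T(l-\eta_0,u-\eta_0)$ converge by (A.6). In Case 2, the posterior laws of $a_T(l-\eta_0,u-\eta_0)$ converge by (A.1) and (A.3). Both rules give bounded endpoints along a tight sequence of laws. This proves (iii). ∎

**Proof of Proposition 5.6.** Use the same subsequences and the same dominated convergence argument, now without integrating out $\tilde\gamma$.

If $\kappa>0$, the posterior of $(\tilde\xi,\tilde b,\tilde\gamma)$ converges to $\Pi$, and $\sqrt T(\eta-\eta_0)$ converges to a nonzero linear function of these variables.

If $\kappa=0$, the posterior of $(h,\tilde\gamma)$ converges to $N(Z,I)$ times the uniform law on $V(0)$. In this case $a_T(\eta-\eta_0)\to c_\gamma'\tilde\gamma$, with $c_\gamma\ne0$. Apply (A.2) at $v=(0,\gamma)$ and repeat the calculation in Lemma A.4 without the normal factors. This gives $V(0)-X\overset d=V(0)$ for $X$ uniform on $V(0)$.

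In either case the limiting posterior is continuous with connected support, so the equal-tailed endpoints converge. They are also translation equivariant. As in Case 1, the position of the truth relative to the interval has the law of the position of a posterior draw. The limiting coverage is therefore $\alpha$. ∎

The proof of Theorem 5.5 needs the extent of a high-dimensional Poisson cell. The reduction to conic geometry follows the approach of Candès and Sur (2020) to separability in logistic regression.

**Lemma A.5.** *Let $\Gamma_1<\Gamma_2<\cdots$ be the arrival times of a unit-rate Poisson process, and let $w_i\overset{iid}\sim N(0,I_d)$ be independent of them. Put $V^\circ=\{v:w_i'v\le\Gamma_i\text{ for all }i\}$. As $d\to\infty$,*
$$d^{-1}\max_{v\in V^\circ}v_1\overset p\to\sqrt{2\pi/3}.$$

*Proof.* Let $N_0=\lceil d^{9/8}\rceil$ and $N=\lceil d^{7/4}\rceil$. Symmetrization and contraction give
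$$E\sup_{|v|=1}\Big|N_0^{-1}\sum_{i\le N_0}(w_i'v)_+-(2\pi)^{-1/2}\Big|\le4\sqrt{d/N_0}\to0.$$
So, with probability tending to one,
$$\max_{i\le N_0}w_i'v\ge|v|/3\quad\text{for all }v,\tag{A.7}$$
and the first $N_0$ constraints force $|v|\le6N_0$. Since $N/N_0\gg\sqrt d$, a union bound shows that, with probability tending to one, $6N_0|w_i|\le i/2\le\Gamma_i$ for all $i>N$. Only the first $N$ constraints then matter.

Fix $x>0$ and put $\chi_i=\Gamma_i/d-xw_{i1}$ for $i\le N$. Let $W$ be the $N\times(d-1)$ matrix of the remaining coordinates of the $w_i$. By convexity, the maximum is at least $xd$ exactly when $W\gamma\le\chi$ has a solution. Define the cone
$$\mathcal C=\{y\in\mathbb R^N:y\le t\chi\text{ for some }t\ge0\}.$$
With probability tending to one, (A.7) holds and $\chi$ has a negative coordinate. A solution then exists exactly when $\mathcal C$ meets the range of $W$ outside the origin. This range is a uniformly distributed subspace independent of $\chi$.

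For $g\sim N(0,I_N)$, let $\mathcal D=E_g\,\mathrm{dist}^2(g,\mathcal C)$. By Theorem I and Proposition 2.4 of Amelunxen, Lotz, McCoy and Tropp (2014), the intersection is nontrivial with probability at least $1-\epsilon$ if $d-1-\mathcal D\ge\sqrt{8N\log(4/\epsilon)}$. It is nontrivial with probability at most $\epsilon$ if $d-1-\mathcal D\le-\sqrt{8N\log(4/\epsilon)}$. Here $\sqrt N=o(d)$.

Now $\mathcal D/d=E_g\min_{t\ge0}f_d(t)$, where $f_d(t)=d^{-1}\sum_{i\le N}(g_i-t\chi_i)_+^2$. For fixed $t>0$, the sum over all $i$ has variance $O(1/d)$ by Campbell's formula, and the terms with $i>N$ vanish in $L^1$. Hence, in $L^1$,
$$f_d(t)\to\int_0^\infty E\big(\sqrt{1+t^2x^2}\,g_1-ts\big)_+^2ds=\sqrt{\frac2\pi}\,\frac{(1+t^2x^2)^{3/2}}{3t}.$$
The limit diverges at zero and infinity and has minimum $x\sqrt{3/(2\pi)}$. Each $f_d$ is convex, so the minima converge in probability. They also converge in $L^1$, being bounded by $f_d(1)$. Thus $\mathcal D/d\overset p\to x\sqrt{3/(2\pi)}$, and the threshold is $x=\sqrt{2\pi/3}$. ∎

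**Proof of Theorem 5.5.** Take $p=0$, $r=2$ and true impact matrix $A_0^{-1}=I_n+n^{-1}e_2e_1'$. Let $\eta$ be the impact response of the second variable to the first shock, so $\eta_0=1/n$. Let $S$ consist of the first two diagonal elements of $A_0$, and take any prior allowed by Assumption 5.1.

Episodes have length $H=n$. Each report gives the sign of the first shock in all $n$ periods and the sign of the second shock in the first period. Assumptions 5.2 and 5.3 hold by Proposition A.1. Set
$$\bar z=\Phi^{-1}\Big(\frac1{2-\alpha}\Big),\qquad\kappa=\frac{\pi(n-1)}{2\sqrt3\,\bar z},\qquad K_T=\lfloor\kappa\sqrt T\rfloor.$$
I let $T\to\infty$ with $n$ fixed, and then choose $n$ large.

Write the candidate shocks as $(I_n+\mathsf E)\varepsilon_t$. Up to a linear change, $v$ consists of the ratios $v_{jk}=\mathsf E_{jk}/(1+\mathsf E_{jj})$ for $j\le2$ and $k\ne j$. Changing $Q$ at fixed $\phi$ makes $\mathsf E$ antisymmetric to first order. So $\beta=v_{12}+v_{21}$, and the corresponding estimator has unit asymptotic variance. To first order,
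$$\eta-\eta_0=-\mathsf E_{11}/n-v_{21}.$$
The estimator of $\mathsf E_{11}$ has asymptotic variance $1/2$ and is asymptotically uncorrelated with that of $b$. Hence $|\lambda|=1/(n\sqrt2)$.

By the proof of Lemma A.2, $V=V_1\times V_2$, with one factor for each shock. With $d=n-1$ in Lemma A.5, $V_2$ has the law of $\sqrt{\pi/2}\,V^\circ$ and $V_1$ has the law of $V_2/n$. Let $I_1$ and $I_2$ be the ranges of $v_{12}/\kappa$ and $v_{21}/\kappa$ over $V$. Lemma A.5 and symmetry give
$$I_1\overset p\to\{0\},\qquad I_2\overset p\to[-2\bar z,2\bar z]\qquad(n\to\infty).$$

By (A.5) and (A.6), the $\pi^0$-law of $\sqrt T(l-\eta_0,u-\eta_0)$ converges as $T\to\infty$ to a random law $G_n$. Under $G_n$,
$$[L,U]=\lambda'\tilde\xi-\big(I_2\cap(X-I_1)\big),$$
where $X$ is $N(Z_b,1)$ truncated to $I_1+I_2$, and $Z_b\sim N(0,1)$ is the $b$ coordinate of $Z$. As $n\to\infty$, $G_n$ converges in distribution to the law $G_\infty$ of $(-X,-X)$, where $X$ is now truncated to $[-2\bar z,2\bar z]$.

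Let $\mathcal A$ be the weak closure of the set of laws that have a shortest interval containing zero. Two applications of the portmanteau theorem give
$$\limsup_{n}\limsup_TP(\eta_0\in\widehat C^*_\alpha)\le\limsup_nP(G_n\in\mathcal A)\le P(G_\infty\in\mathcal A).$$
Under $G_\infty$, the shortest interval for $X$ is unique and has the form $\{|x-Z_b|\le\rho\}\cap[-2\bar z,2\bar z]$. By Lemma A.3, $G_\infty\in\mathcal A$ only if this interval contains zero.

If $Z_b\ge\bar z$ and the interval contains zero, it contains $[0,2\bar z]$. The posterior probability of $[0,2\bar z]$ increases with $Z_b$, and at $Z_b=\bar z$ it equals
$$\frac{2\Phi(\bar z)-1}{\Phi(\bar z)-\Phi(-3\bar z)}>\frac{2\Phi(\bar z)-1}{\Phi(\bar z)}=\alpha.$$
So the interval excludes zero when $Z_b\ge\bar z$. By continuity and symmetry, it does so whenever $|Z_b|\ge\bar z-\epsilon$, for some $\epsilon>0$. Therefore
$$P(G_\infty\in\mathcal A)<2\Phi(\bar z)-1=\frac\alpha{2-\alpha},$$
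and any sufficiently large $n$ gives the example. ∎

The constant $\alpha/(2-\alpha)$ also appears in Roe and Woodroofe (2000), as a lower bound on the coverage of Bayesian intervals for a nonnegative normal mean.

**Primitive conditions for Assumptions 5.2 and 5.3.**

**Proposition A.1.** *Suppose $S(\theta_0)>0$. Assumption 5.2 holds in each of the following cases.*

*(a) The report lists shock signs, and includes each of the $r$ shocks in at least one period of the episode.*

*(b) $H=1$ and $r=n$. The report gives the sign of the first shock and says whether it was the most important contributor (or, alternatively, the overwhelming contributor) to the forecast error of a given variable. The impact responses $\vartheta_1,\dots,\vartheta_n$ of that variable are nonzero at $\theta_0$. The restrictions $S\ge0$ include the normalizations $\mathrm{diag}(A_0)\ge0$ and $|\vartheta_2|\ge\dots\ge|\vartheta_n|$.*

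*In both cases, and under the shock-rank restriction, Assumption 5.3 holds if $\eta_0\ne0$.*

The ordering in (b) only labels shocks that the report treats symmetrically.

*Proof.* (a) Part (i) is immediate. Up to repetition, $\psi$ consists of the normalized rows of $Q'\Sigma_{tr}^{-1}(I_n,-B)$. The unnormalized rows are free coordinates of the structural parameter, so $\psi$ has constant rank. Given $\phi$, each $q_j$ is a smooth function of its normalized row, which gives injectivity. Different $q_j$ give different half-spaces, which gives (iii).

(b) Let $h_j=\vartheta_j\varepsilon_{jt}(\theta)$ be the contribution of shock $j$. Near $\theta_0$, these are linearly independent linear functions of $z_t$. The hyperplanes are $\varepsilon_{1t}(\theta)=0$ together with either $h_1=\pm h_j$ for $j\ge2$, or $h_1=\sum_{j\ge2}\pm h_j$. They are distinct, and each carries a facet of the partition by reports. This gives (i).

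The $h_j$ are unchanged when the structural equations are rescaled, so $\psi$ is a smooth function of the $n$ normalized rows. Conversely, fix the scale of $h_1$. Two forms with opposite sign patterns sum to $2h_1$, which determines their scales, and hence all the $h_j$, smoothly. So $\psi$ and the map in (a) are locally smooth functions of each other, and (ii) follows.

For (iii), $D$ is locally constant at $(\phi_0,Q,z)$ for almost every $z$. It therefore suffices to show that almost-everywhere agreement of the reports forces $Q=Q_0$. The sign report fixes $q_1$. On the section $h_1=1$, the standardized innovations for which the first shock dominates form a box or a cross-polytope with half-axes $\pm q_j/|\vartheta_j|$, $j\ge2$. This set would be unbounded if some $\vartheta_j$ were zero. It thus determines the remaining columns up to sign and order, and the normalizations fix both.

Finally, multiplying $\Sigma_{tr}$ by a positive scalar leaves $\psi$ unchanged and multiplies $\eta$ by that scalar. This gives Assumption 5.3 when $\eta_0\ne0$. ∎
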